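\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}

\title{Privacy, Accuracy and Rounds:\\ The Optimal Round Complexity of Private Distributed Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many communication rounds differentially private distributed learning needs in high dimension. Our lower bounds hold for every protocol: clients may perform any computation and send messages of any length. For $m\ge2$ clients with $N$ records each and convex, Lipschitz, $\beta$-smooth losses, the best excess empirical risk of an $(\epsilon,\delta)$-DP protocol with $T$ rounds is of order
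\[
\min\Big\{\frac{\beta}{T^2},\frac1T\Big\}+\min\Big\{1,\frac{\sqrt d}{\epsilon N\sqrt m}\Big\}
\]
when $d\gtrsim T^3\ln(mNT)$, $\epsilon\le1$ and $\delta\lesssim(mN)^{-2}$. The first term is tight up to a constant and the second up to a factor $\sqrt{\ln(1/\delta)}$. With enough data, accuracy $\alpha$ takes $\Theta(1/\alpha)$ rounds for nonsmooth convex losses, $\Theta(\lambda^{-1/2}\ln(1/\alpha))$ rounds for smooth $\lambda$-strongly convex losses and small $\alpha$, and $\Theta(1/\alpha^2)$ rounds for stationary points of smooth non-convex losses. The case $N=1$ answers, in high dimension, the question of Smith, Thakurta and Upadhyay of how much interaction locally private convex optimization requires. The lower bounds extend to DP-SGD with a trusted aggregator and arbitrary per-record updates, and to non-private protocols with subexponential communication.
\end{abstract}

\section{Introduction}

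In distributed DP-SGD \cite{abadi}, clients repeatedly send noisy sums of clipped gradients to a server, which returns an updated model. A deployment has three targets: a privacy budget, an accuracy, and a number $T$ of communication rounds. Van Dijk et al.\ \cite{proactive} proposed to plan for all three before training starts. They showed that $k$ epochs can be run in about $2k^2/\epsilon$ rounds at a noise level that depends only on $(\epsilon,\delta)$, and that this noise level does not allow many fewer rounds.

Their analysis concerns one algorithm, and it estimates accuracy by experiment. It leaves open which combinations of the three targets are achievable at all. Clients need not send gradients. They could train locally, or send curvature information, sketches or private synthetic data. Whether some such method can remove most of the interaction is a question of Smith, Thakurta and Upadhyay \cite{stu}. Dagan and Feldman \cite{df} proved that one round does not suffice in the local model. To our knowledge, the known bounds that grow polynomially in $1/\alpha$ all restrict how the algorithm accesses its losses.

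We remove this restriction and obtain the optimal number of rounds.
\begin{itemize}
\item We prove round lower bounds for all $(\epsilon,\delta)$-DP protocols, for plain convex, strongly convex and non-convex objectives (Theorem~\ref{thm:main}). The data set size and $\epsilon$ enter only logarithmically, through the required dimension. More data or a much larger privacy budget therefore does not reduce the number of rounds.
\item Known noisy first-order methods match all three bounds. For plain convex objectives we obtain the joint trade-off between privacy, accuracy and rounds in closed form (Theorem~\ref{thm:tight}).
\item The bounds persist with a trusted aggregator, and without privacy if messages have subexponential length (Corollary~\ref{cor:ext}). For general losses, the latter removes the structural assumption from the multi-round lower bounds of Arjevani and Shamir \cite{as}.
\end{itemize}

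\noindent{\bf Outline:} Section~\ref{sec:model} defines the model. Section~\ref{sec:main} states the results and explains the construction. Section~\ref{sec:related} compares them with earlier work. The proofs are in the appendices.

\section{Differentially Private Distributed Learning}\label{sec:model}

\subsection{$(\epsilon,\delta)$-Differential Privacy}

There are $m$ clients with $N$ records each, and $n=mN$. Two data sets are adjacent if one is obtained from the other by replacing a single record.

\begin{definition}
A \emph{$T$-round protocol} has public coins, and private coins for each client. In round $t$, every client $c$ sends a message $Y_{t,c}$. This is an arbitrary measurable function, with values in a standard Borel space, of the client's records, its private coins, the public coins and all messages of earlier rounds. The transcript $\Pi_t$ consists of the public coins and the messages of rounds $1,\dots,t$. The output $\hat w$ is a function of $\Pi_T$. The protocol is \emph{$(\epsilon,\delta)$-DP} if, for all adjacent $D,D'$ and all events $E$,
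\[
\Pr[\Pi_T(D)\in E]\le e^\epsilon\Pr[\Pi_T(D')\in E]+\delta .
\]
\end{definition}

Anything an untrusted server broadcasts is a function of the transcript, so the definition covers arbitrary server behavior. The case $N=1$ contains the fully interactive local model.

\subsection{Objective Functions}

We identify a record with its loss $f:\R^d\to\R$, and write $F$ for the average of the $n$ losses. We consider three classes.
\begin{description}
\item[Plain convex.] Each loss is convex, $1$-Lipschitz and $\beta$-smooth. We allow $\beta=\infty$, meaning no smoothness.
\item[Strongly convex.] Each loss is $1$-smooth, $\lambda$-strongly convex with $\lambda\le1/12$, and $1$-Lipschitz on the unit ball.
\item[Non-convex.] Each loss is $1$-Lipschitz and $1$-smooth, and $f(0)-\inf f\le1$.
\end{description}
For the first two classes, $\|\hat w\|\le1$ and the error is $F(\hat w)-\min_{\|w\|\le1}F(w)$. For the third, $\hat w\in\R^d$ and the error is $\|\nabla F(\hat w)\|$. Norms are Euclidean. We write $c_0,C>0$ for absolute constants whose values may change, and set
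\[
\cR(T)=\min\Big\{\frac{\beta}{T^2},\frac1T\Big\},\qquad \cP=\frac{\sqrt d}{\epsilon N\sqrt m}.
\]

\subsection{Accelerated DP-SGD}\label{sec:alg}

In full-batch DP-SGD, the server announces a point and every client returns its sum of gradients there, plus noise $\mathcal N(0,\sigma^2I)$. We take
\begin{equation}\label{eq:sigma}
\sigma^2=8T\,(\epsilon+\ln(1/\delta))/\epsilon^2 .
\end{equation}
For plain convex losses the server runs the accelerated method of Lan \cite{lan}. If $\beta>T$, the clients first replace each loss by its Moreau envelope $w\mapsto\min_v\{f(v)+\frac T2\|w-v\|^2\}$. Acceleration and smoothing have been combined with privacy before; see, for example, \cite{gao}.

\section{Optimal Round Complexity}\label{sec:main}

Standard analyses give the following guarantees, which we verify in Appendix~\ref{app:upper}.

\begin{proposition}\label{prop:upper}
Let $m\ge1$, $\epsilon\le1$, $\delta\le1/e$ and $\cP_\delta=\cP\sqrt{\ln(1/\delta)}$. With noise (\ref{eq:sigma}), the protocol of Section~\ref{sec:alg} is $(\epsilon,\delta)$-DP. With a suitable server rule, its expected error is
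\begin{enumerate}
\item[(a)] at most $C(\cR(T)+\cP_\delta)$ for plain convex losses;
\item[(b)] at most $\alpha\le1$ for strongly convex losses, if $T\ge C\lambda^{-1/2}\ln(2/\alpha)$ and $\cP_\delta^2\le c_0\lambda\alpha$;
\item[(c)] at most $C(1/\sqrt T+\sqrt T\,\cP_\delta)$ for non-convex losses.
\end{enumerate}
\end{proposition}

This protocol uses very little of the freedom in our model. We ask: [Q1] Does every protocol need many rounds? [Q2] What is the exact trade-off between the three targets? [Q3] Does more trust in the server change the answer?

\subsection{Main Contribution: A Lower Bound for Every Protocol}

The following theorem answers [Q1]. It is proved in Appendices~\ref{app:path} and~\ref{app:loss}.

\begin{theorem}\label{thm:main}
Let $m\ge2$, $N,T\ge1$ and $\epsilon>0$. Suppose that
\begin{equation}\label{eq:cond}
\delta\le\frac1{100\,nT}\qquad\text{and}\qquad d\ge C\,T^3\ln\big((2+\epsilon)nT\big).
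\end{equation}
For each class there is a distribution over data sets on which every $T$-round $(\epsilon,\delta)$-DP protocol has, with probability at least $0.9$, error at least
\begin{enumerate}
\item[(a)] $c_0\,\cR(T)$ for plain convex losses;
\item[(b)] $c_0\,\lambda^{3/2}\exp(-CT\sqrt\lambda)$ for strongly convex losses;
\item[(c)] $c_0/\sqrt T$ for non-convex losses, provided that $m\ge C$.
\end{enumerate}
\end{theorem}

Classical lower bounds use a chain of hidden directions, in which a gradient query reveals one new direction at a time. Such a chain fails against a general protocol, because a client can read the directions off its own loss and report them all at once.

We therefore hide each link of the chain in a long list of decoy links. Half of the clients hold the odd links and the other half hold the even links. A client recognizes a true link only after somebody has announced its starting point. A fingerprinting argument shows that privacy prevents the client from publishing a useful fraction of its list, however many records it has. Hence each round exposes only one more link. We then represent the nodes by nearly orthogonal vectors. This puts all the decoys into one well-behaved loss, at a cost in dimension that is logarithmic in their number.

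\subsection{Main Contribution: Tightness}

Let $\mathrm{Err}^*$ be the infimum, over $T$-round $(\epsilon,\delta)$-DP protocols, of the worst-case expected error for plain convex losses. Appendix~\ref{app:tight} answers [Q2] as follows.

\begin{theorem}\label{thm:tight}
If $m\ge2$, $\epsilon\le1$, $0<\delta\le c_0/n^2$ and $d\ge CT^3\ln(nT)$, then
\[
c_0\big(\cR(T)+\min\{1,\cP\}\big)\ \le\ \mathrm{Err}^*\ \le\ C\big(\cR(T)+\min\{1,\cP\sqrt{\ln(1/\delta)}\}\big).
\]
\end{theorem}

Theorem~\ref{thm:main} and Proposition~\ref{prop:upper} also give Table~\ref{tab}. Its bounds on the number of rounds have no logarithmic gaps.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Objective & Optimal number of rounds & Attained when\\
\midrule
Plain convex, nonsmooth & $\Theta(1/\alpha)$ & $\cP_\delta\le c_0\alpha$\\
Plain convex, $\beta\ge1$ & $\Theta(\min\{\sqrt{\beta/\alpha},1/\alpha\})$ & $\cP_\delta\le c_0\alpha$\\
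Strongly convex, $\alpha\le c_0\lambda^2$ & $\Theta(\lambda^{-1/2}\ln(1/\alpha))$ & $\cP_\delta^2\le c_0\lambda\alpha$\\
Non-convex, $m\ge C$ & $\Theta(1/\alpha^2)$ & $\cP_\delta\le c_0\alpha^2$\\
\bottomrule
\end{tabular}
\caption{Rounds needed for expected error $\alpha\le c_0$, when (\ref{eq:cond}) holds for the listed $T$.}\label{tab}
\end{table}

\subsection{Main Contribution: Trusted Aggregation and Parameter Selection}

For [Q3], we define \emph{generalized DP-SGD} with noise multiplier $\sigma$. In round $t$, the server uses its coins and the earlier answers to choose a batch $B_t\subseteq[n]$ and a map $\phi_t$ from records to the unit ball of a Euclidean space of any dimension. A trusted aggregator returns $\sum_{i\in B_t}\phi_t(f_i)+\mathcal N(0,\sigma^2I)$. This includes arbitrary batch samplers, clipping rules, preconditioners and per-record local training.

\begin{corollary}\label{cor:ext}
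Bounds (a)--(c) of Theorem~\ref{thm:main} hold with probability at least $0.8$ for
\begin{enumerate}
\item[(i)] generalized DP-SGD, with $m=n$, if $d\ge CT^3\ln((2+1/\sigma)nT)$;
\item[(ii)] every protocol, private or not, whose messages have $B\ge1$ bits, if $d\ge CT^3\ln(nTB)$.
\end{enumerate}
If $N=1$, bound (a) of Theorem~\ref{thm:main} also holds for i.i.d.\ records and excess population risk.
\end{corollary}

The proof is in Appendix~\ref{app:ext}. Part (ii) covers shuffling and secure aggregation of $B$-bit messages, since these only hide information from the server.

For plain convex losses, these results give a rule for choosing parameters before training. Given $\alpha$, take $T$ of order $\min\{\sqrt{\beta/\alpha},1/\alpha\}$ and take $\sigma$ from (\ref{eq:sigma}). If $\cP_\delta\le c_0\alpha$, the target is met. Under the conditions of Theorem~\ref{thm:tight}, no protocol guarantees it with a smaller order of rounds, and no protocol guarantees it at all if $\min\{1,\cP\}\ge C\alpha$.

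\section{Related Work}\label{sec:related}

\textbf{Parameter selection for DP-SGD.} Following \cite{abadi,proactive}, recent work gives closed-form noise calibration \cite{ertan2}, lower bounds on the noise multiplier \cite{ertan1}, and better batch samplers \cite{dong,mckenna}. It takes the number of rounds as given.

\textbf{Interaction in private learning.} Smith et al.\ \cite{stu} gave locally private algorithms with few rounds, and lower bounds for algorithms that inspect a loss only near query points. Dagan and Feldman \cite{df} proved an exponential sample lower bound for arbitrary one-round protocols. Their result holds for linear models, which ours does not. Lowy and Razaviyayn \cite{lr} introduced a rate of the form $\cP$ for clients that distrust the server, and Gao et al.\ \cite{gao} attained it with few rounds. Menart and Nikolov \cite{mn} prove lower bounds for private gradient oracles. Joseph, Mao and Roth \cite{jmr} used pointer chasing to separate successive numbers of rounds in the local model.

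\textbf{Non-private optimization.} The rates in Table~\ref{tab} are familiar from restricted models. Arjevani and Shamir \cite{as} split a chain into odd and even links, and proved multi-round bounds for algorithms whose iterates obey a span condition. Woodworth and Srebro \cite{ws} handled randomized algorithms with gradient and proximal oracles by making the links flat near zero. Our non-convex links are a variant of those of Carmon et al.\ \cite{carmon}. We use all three ideas.

\textbf{Proof techniques.} Our induction over rounds is in the spirit of pointer chasing \cite{nw}. Lemma~\ref{lem:trace} and Proposition~\ref{prop:priv} use the fingerprinting method \cite{buv}, with conjugate priors as in \cite{su}. The new ingredients are the planted path among decoys, its analysis under record-level $(\epsilon,\delta)$-DP with unbounded messages, and its embedding into losses with only a constant-factor loss in the number of rounds.

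\section{Conclusion}

In high dimension, noisy first-order methods, with smoothing where needed, use the optimal number of rounds among all private protocols. Several questions remain. We need $d\gtrsim T^3$ up to a logarithm, and we do not determine the answer in lower dimension. Our hard losses have descriptions of size polynomial in $n$, $T$ and $1+\epsilon$, but they are not linear models. For $N>1$, our clients hold differently distributed data. Finally, we match the privacy term only for plain convex losses, and only up to $\sqrt{\ln(1/\delta)}$.

\appendix

\section{Hiding a Path from a Private Protocol}\label{app:path}

This appendix is purely probabilistic. We define a distribution over lists of links and show that $T$ rounds cannot find the end of a path with $T+1$ links. Appendix~\ref{app:loss} turns the lists into losses.

\subsection{Definitions and Main Lemma}

Let $K=T+2$. There are $K$ layers, each with its own copy of the node set $[V]$. A \emph{link of level $j$}, for $1\le j<K$, is a pair $(a,b)\in[V]^2$ that joins node $a$ of layer $j$ to node $b$ of layer $j+1$. Let $U$ be the uniform distribution on $[V]^2$. The \emph{path} $\mathbf a=(a_1,\dots,a_K)$ has $a_1=1$ and independent uniform $a_2,\dots,a_K$. Its links are $\ell_j=(a_j,a_{j+1})$.

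Each client is odd or even, and it \emph{owns} the levels of that parity. In this appendix the assignment of parities is fixed but arbitrary. For every client and every level it owns, we generate lists $L^0,L^1,\dots,L^N$, each with $M$ slots that hold links. We also choose a uniform marked slot $s^*\in[M]$. The client's $i$-th record is a function of its parity and of its lists $L^i$, one for each owned level. The list $L^0$ and the marked slot are used only in the analysis.

Fix $\tau\in(0,1]$. The lists of a level have one of two laws.
\begin{description}
\item[Null.] Independently for each slot $s$, draw a distribution $\theta_s$ on $[V]^2$ from the Dirichlet law with all parameters equal to $\tau/V^2$. Then draw $L^0(s),\dots,L^N(s)$ independently from $\theta_s$. The marked slot is independent of the lists.
\item[Planted.] At level $j$, take the null law conditioned on $L^0(s^*)=\ell_j$.
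\end{description}
We use the standard urn description of the null law. Given $i$ entries of a slot, another entry of that slot is a fresh draw from $U$ with probability $\tau/(i+\tau)$. Otherwise it is a copy of one of the $i$ entries, chosen uniformly.

For $0\le j<K$, let $P_j$ be the law under which levels $1,\dots,j$ are planted and the other levels are null. Given the path, different pairs of a client and a level are independent. We write $\E_j$ for expectation under $P_j$, including the coins of the protocol. The hard distribution is $P_{T+1}$.

\begin{lemma}\label{lem:trace}
Consider an $(\epsilon,\delta)$-DP protocol under one of the laws $P_j$. Fix a client and a null level that it owns. For every set $S\subseteq[V]^2$ determined by $(\mathbf a,\Pi_T)$ and every $r>0$,
\[
\Pr[L^0(s^*)\in S]-\E\,U(S)\ \le\ \kappa:=\frac{3Nr}{\tau}+N\delta+(N+1)e^{\epsilon-Mr^2/2}.
\]
\end{lemma}

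\begin{proof}
Put $H(L)=\frac1M\sum_s\mathbf 1[L(s)\in S]-U(S)\le1$. The marked slot is independent of everything else, so the left side equals $\E H(L^0)$.

Fix $i\in[N]$. Consider a second run of the protocol, in which $L^i$ is replaced by an independent draw from $\theta=(\theta_s)_s$. Condition on $\theta$, the path and the transcript of this run. Then $L^i$ and $L^0$ are independent and identically distributed, with independent slots. If $S$ is computed from the second run, Hoeffding's inequality bounds the probability of $H(L^i)-H(L^0)>r$ by $e^{-Mr^2/2}$. The two runs use adjacent data sets. Applying privacy conditionally on the path and all lists, we obtain for the original run
\begin{equation}\label{eq:t1}
\Pr[H(L^i)>H(L^0)+r]\le e^{\epsilon-Mr^2/2}+\delta .
\end{equation}

Next, condition on the path, the lists of all records, and $\Pi_T$. This fixes $S$. The entries $L^0(s)$ are then independent, with laws $(\sum_{i=1}^N\delta_{L^i(s)}+\tau U)/(N+\tau)$, where $\delta_\ell$ is a point mass. The conditional mean of $H(L^0)$ is therefore $\sum_{i=1}^NH(L^i)/(N+\tau)$. By Hoeffding's inequality,
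\begin{equation}\label{eq:t2}
\Pr\Big[H(L^0)>\frac{\sum_{i=1}^NH(L^i)}{N+\tau}+r\Big]\le e^{-2Mr^2}.
\end{equation}
Outside the $N+1$ events in (\ref{eq:t1}) and (\ref{eq:t2}),
\[
(N+\tau)H(L^0)\le NH(L^0)+Nr+(N+\tau)r ,
\]
so $H(L^0)\le3Nr/\tau$. A union bound completes the proof.
\end{proof}

\subsection{One Link per Round}

The \emph{state} of a client consists of its lists, marked slots and private coins. Given the path and the public coins, the states are independent. Revealing a message conditions only the state of its sender. By induction over the messages, we have the usual product property:
\begin{quote}
Given the path, $\Pi_{t-1}$ and any set of round-$t$ messages, the states are independent. The conditional law of each state is a function of this history. That function is determined by the client's own prior and message rules.
\end{quote}
For continuous messages, we fix a measurable disintegration at each step of the induction. We use the same one under any two laws that give the client the same prior.

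\begin{lemma}\label{lem:round}
For $1\le j\le T+1$, let $e_j$ be the total variation distance between the laws of $(\mathbf a,\Pi_{j-1})$ under $P_j$ and $P_{j-1}$. Then $e_j\le(j-1)m\kappa$.
\end{lemma}

\begin{proof}
We have $e_1=0$, since $\Pi_0$ contains only the public coins. Let $j\ge2$, let $O$ be the set of owners of level $j$, and put
\[
G=\big(\mathbf a,\ \Pi_{j-2},\ (Y_{j-1,c})_{c\in O}\big).
\]
Clients outside $O$ have the same priors under $P_j$ and $P_{j-1}$. Given $G$, their messages in round $j-1$ thus have the same law under both. Hence $e_j$ is the distance between the two laws of $G$.

For $c\in O$, let $\nu_c$ be the conditional law under $P_{j-1}$, given $G$, of the entry $L^0(s^*)$ of client $c$ at level $j$. The law $P_j$ is $P_{j-1}$ conditioned on all these entries being equal to $\ell_j$. This event has probability $V^{-2|O|}$ for every path. By Bayes' rule and the product property, the likelihood ratio of $G$ is $\prod_{c\in O}V^2\nu_c(\ell_j)$. Therefore
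\[
e_j=\E_{j-1}\psi(G),\qquad \psi(G)=\Big(1-\prod_{c\in O}V^2\nu_c(\ell_j)\Big)_+\in[0,1].
\]

Clients in $O$ do not own level $j-1$. Their priors are therefore the same under $P_{j-1}$ and $P_{j-2}$, and depend on the path only through $a_1,\dots,a_{j-1}$. This has three consequences.
\begin{enumerate}
\item[(i)] The laws of $G$ under $P_{j-1}$ and $P_{j-2}$ are at distance $e_{j-1}$.
\item[(ii)] The same function $\nu_c$ is the conditional law of the marked entry under $P_{j-2}$.
\item[(iii)] As a function of $G$, $\nu_c$ does not depend on $a_j,\dots,a_K$.
\end{enumerate}
For nonnegative numbers we have $(1-\prod_cx_c)_+\le\sum_c(1-x_c)_+$. Together with (i), this gives
\[
e_j\le e_{j-1}+\sum_{c\in O}\E_{j-2}\big(1-V^2\nu_c(\ell_j)\big)_+ .
\]
Under $P_{j-2}$, the link $\ell_j$ is uniform and independent of $(a_1,\dots,a_{j-1},\Pi_T)$. By (iii), each summand equals $\E_{j-2}\TV(\nu_c,U)$. By (ii), this is the left side of Lemma~\ref{lem:trace} for $S=\{\ell:\nu_c(\ell)>V^{-2}\}$. Hence $e_j\le e_{j-1}+m\kappa$.
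\end{proof}

\subsection{Choice of Parameters}

Let $A\ge1$ be an absolute constant, to be fixed in Appendix~\ref{app:nc}. Set
\[
\tau=\frac1{1000\,nK^3},\quad r=\frac{\tau}{300\,nT},\quad M=\Big\lceil\frac{2(\epsilon+\ln(200\,nT))}{r^2}\Big\rceil,\quad V=\big\lceil(100\,AnMK)^2\big\rceil .
\]
Then $\ln V\le C\ln((2+\epsilon)nT)$.

Under $P_{T+1}$, generate each slot by the urn, in the order $L^0,L^1,\dots,L^N$. A marked slot starts with a link of the path, and every other slot starts with a fresh draw. We call the fresh draws \emph{decoys}. The outcome is \emph{regular} if no marked slot contains a decoy, and the decoys share no node with each other or with the path. In a regular outcome, every record lists $\ell_j$ at each level $j$ of its parity, and each decoy occurs at only one client.

\begin{proposition}\label{prop:path}
Let $\delta\le1/(100nT)$, and let $\cL\subseteq[V]$ be a function of $\Pi_T$ with $|\cL|\le V/100$. Under $P_{T+1}$, with probability at least $0.9$, the outcome is regular and $a_K\notin\cL$.
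\end{proposition}

\begin{proof}
Each of the three terms of $Tm\kappa$ is at most $0.01$, so $e_{T+1}\le0.03$. Under $P_T$, the node $a_K$ is uniform and independent of $\Pi_T$. Thus $P_{T+1}(a_K\in\cL)\le0.04$.

Some marked slot contains a decoy with probability at most $nK\tau\le0.01$. There are at most $2nMK$ decoys. The decoys and the path therefore involve at most $5nMK$ choices of nodes, and two of these coincide with probability at most $(5nMK)^2/V\le0.01$.
\end{proof}

\section{Proof of the Main Theorem}\label{app:loss}

Make $\lceil m/2\rceil$ clients odd and the others even. Each parity then has at least a third of the clients.

\subsection{Embedding the Nodes}

Let $\eta=1/(32A^2K)$ and $d_0=\lceil4\eta^{-2}\ln V\rceil$. Two random vectors in $\{\pm d_0^{-1/2}\}^{d_0}$ have inner product outside $[-\eta,\eta]$ with probability at most $2e^{-d_0\eta^2/2}\le2V^{-2}$. By a union bound, there are unit vectors $u_1,\dots,u_V\in\R^{d_0}$ with $|\langle u_a,u_b\rangle|\le\eta$ for $a\ne b$.

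By (\ref{eq:cond}), we can choose $K$ disjoint blocks $w_1,\dots,w_K\in\R^{d_0}$ among the coordinates of $w\in\R^d$. Write
\[
x_{j,a}=\langle u_a,w_j\rangle,\qquad x_j=x_{j,a_j}.
\]
The \emph{node vector} of $(j,a)$ is the gradient of $x_{j,a}$. Distinct node vectors have inner product at most $\eta$ in absolute value, and those of the path are orthonormal.

\begin{lemma}\label{lem:count}
Let $B,\xi>0$ with $\eta\le\xi^2/(2B^2)$. If $\|w\|\le B$, then at most $2B^2/\xi^2$ pairs $(j,a)$ satisfy $x_{j,a}>\xi$.
\end{lemma}

\begin{proof}
Suppose there are $k\ge1$ such pairs. Summing their node vectors gives $k\xi\le B\sqrt{k+k^2\eta}$. Hence $\xi^2/B^2\le1/k+\eta$.
\end{proof}

For each class, we now define a loss for every possible collection of lists. This makes the protocol well defined under every $P_j$. We also define a set $\cL$ from the output, and show that the error is large whenever the outcome is regular and $a_K\notin\cL$. Proposition~\ref{prop:path} then gives the theorem.

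\subsection{Plain Convex Objectives}\label{app:cvx}

Associate with a record the polyhedron $\cK$ defined by
\[
x_{j,a}-x_{j+1,b}\le2\eta/\sqrt K\qquad\text{for every link $(a,b)$ that it lists at a level $j$.}
\]
For even records, add the constraint $x_{1,1}\ge1/\sqrt K$. The polyhedron is nonempty: it contains $0$ in the odd case and $(u_1/\sqrt K,0,\dots,0)$ in the even case. The loss is
\[
f(w)=h(\dist(w,\cK)),\qquad h(t)=\begin{cases}\beta t^2/2,&t\le1/\beta,\\ t-1/(2\beta),&t>1/\beta,\end{cases}
\]
with $h(t)=t$ if $\beta=\infty$. This is the distance to $\cK$ or a Moreau envelope of it, so it is convex, $1$-Lipschitz and $\beta$-smooth.

Let the outcome be regular. The unit vector $w^*$ with blocks $w^*_j=u_{a_j}/\sqrt K$ lies in every polyhedron. Indeed, the left side of a link constraint is $0$ for a link of the path and at most $2\eta/\sqrt K$ for a decoy. Thus $\min F=0$.

Let $\cL=\{a:x_{K,a}(\hat w)>1/(4\sqrt K)\}$. By Lemma~\ref{lem:count}, $|\cL|\le32K$. Suppose that $a_K\notin\cL$. At $\hat w$, define the violations
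\[
v_0=\frac1{\sqrt K}-x_1,\qquad v_j=x_j-x_{j+1}-\frac{2\eta}{\sqrt K}\quad(1\le j<K).
\]
Their sum is at least $(1-\frac14-2\eta K)/\sqrt K\ge1/(2\sqrt K)$. By Cauchy--Schwarz, $\sum_j(v_j)_+^2\ge1/(4K^2)$, and the indices of one parity contribute at least half of this.

Every record of that parity has all the corresponding constraints. Their normals lie in disjoint blocks and have norm at most $\sqrt2$. Hence $\dist(\hat w,\cK)^2\ge1/(16K^2)$ for each such record. Since $K\le3T$,
\[
F(\hat w)\ge\frac13\,h\Big(\frac1{4K}\Big)\ge\frac13\min\Big\{\frac{\beta}{32K^2},\frac1{8K}\Big\}\ge\frac{\cR(T)}{864}.
\]
This proves (a).

\subsection{Strongly Convex Objectives}

Let $\mu=2\lambda$ and $\gamma=\sqrt{6\mu}\le1$. Starting from $z_K>0$ and $v_K=0$, define backwards
\begin{equation}\label{eq:rec}
v_{j-1}=v_j+6\mu z_j\quad(1\le j\le K),\qquad(1-2\eta)z_j=z_{j+1}+v_j\quad(1\le j<K).
\end{equation}
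The recursion is homogeneous, so we may choose $z_K$ such that $\|z\|=1$.

We first bound $z_K$ from below. For $y_j=z_j+v_j/\gamma$, (\ref{eq:rec}) gives
\[
(1-2\eta)y_j\le(1+\gamma+\gamma^2)z_{j+1}+(1+\gamma)v_{j+1}/\gamma\le(1+2\gamma)y_{j+1}.
\]
Since $y_K=z_K$ and $(1-2\eta)^{-K}\le2$, every $z_j$ is at most $2e^{2\gamma K}z_K$. Therefore
\begin{equation}\label{eq:zK}
z_K^2\ge e^{-4\gamma K}/(4K)\ge\gamma e^{-5\gamma K}/4 .
\end{equation}

For a record, let $\cK$ be defined by $x_{j,a}-x_{j+1,b}\le2\eta z_j$ for all of its links, so that $0\in\cK$. Let $p\ge1/3$ be the fraction of clients with its parity. The loss is given by
\[
2f(w)=\frac1{6p}\dist(w,\cK)^2+\frac\mu2\|w\|^2-\frac{v_0}6x_{1,1}.
\]
It is $\lambda$-strongly convex and $1$-smooth. Since $v_1\le z_1\le1$, we have $v_0\le2$, so it is also $1$-Lipschitz on the unit ball.

Let the outcome be regular. Keeping only the constraints of the path gives
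\[
2F(w)\ge\varphi(x_1,\dots,x_K):=\frac1{12}\sum_{j<K}(x_j-x_{j+1}-2\eta z_j)_+^2+\frac\mu2\sum_jx_j^2-\frac{v_0}6x_1 .
\]
The function $\varphi$ is convex. By (\ref{eq:rec}), $\partial_j\varphi(z)=(v_j-v_{j-1})/6+\mu z_j=0$, so $z$ minimizes $\varphi$.

Let $w^*$ be the unit vector with blocks $w_j^*=z_ju_{a_j}$. We claim that $2F(w^*)=\varph i(z)$. Fix a record. For each level $j$ of its parity, replace the coefficients $(z_j,z_{j+1})$ by $(z_j-v_j/2,\ z_{j+1}+v_j/2)$. The constraint of the path now holds with equality. Both new coefficients lie in $[0,z_j]$, so the constraints of the decoys hold too. Thus $\dist(w^*,\cK)^2\le\frac12\sum v_j^2$, summed over these levels. This gives $2F(w^*)\le\varphi(z)$ and proves the claim. Hence $w^*$ minimizes $F$ over $\R^d$.

Let $\cL=\{a:\|\hat w_K-z_Ku_a\|<z_K/2\}$. Since $\|u_a-u_b\|\ge1$ for $a\ne b$, we have $|\cL|\le1$. If $a_K\notin\cL$, then strong convexity and (\ref{eq:zK}) give
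\[
F(\hat w)-F(w^*)\ge\lambda z_K^2/8\ge c_0\lambda^{3/2}e^{-CT\sqrt\lambda}.
\]
This proves (b).

\subsection{Non-Convex Objectives}\label{app:nc}

Fix smooth functions $\Psi,\Phi,\chi:\R\to[0,\infty)$, bounded together with their first two derivatives, such that
\begin{itemize}
\item $\Psi$ is nondecreasing, $\Psi=0$ on $(-\infty,1/2]$, and $\Psi=1$ on $[1,\infty)$;
\item $\Phi$ is nondecreasing and $\Phi'\ge1$ on $[-1,1]$;
\item $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$.
\end{itemize}
The constants $C_1,\dots,C_5$ below depend only on these functions, and not on $A$. Let $R=A\sqrt K$, so that $\eta=1/(32R^2)$.

If two slots of a record share a node, we give the record the zero loss. This never happens in a regular outcome. Otherwise, put
\[
g(w)=-\Phi(x_{1,1})-\sum_{j}\ \sum_{(a,b)\text{ listed at level }j}\Psi(x_{j,a})\,\Phi(x_{j+1,b}).
\]
Call a link \emph{active} at $w$ if $x_{j,a}>1/2$. The term of an inactive link vanishes at $w$, as do its first two derivatives. If $\|w\|\le2R$, then by Lemma~\ref{lem:count} any family of node-disjoint links has at most $32R^2$ active members. The Gram matrix of their node vectors has norm at most $1+64R^2\eta=3$. It follows that
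\begin{equation}\label{eq:g}
|g|\le C_1R^2,\qquad\|\nabla g\|\le C_1R,\qquad\|\nabla^2g\|\le C_1\qquad\text{for }\|w\|\le2R .
\end{equation}

Let $q(t)=t^2/12$ for $t\le R$, continued linearly with slope $R/6$, and define
\[
\tilde f(w)=\chi(\|w\|/R)\,g(w)+q(\|w\|).
\]
By (\ref{eq:g}), $\tilde f$ is $C_2R$-Lipschitz and $C_2$-smooth, and $\tilde f(0)-\inf\tilde f\le C_2R^2$. So the loss $f(w)=\tilde f(Rw)/(C_2R^2)$ belongs to the non-convex class.

Let the outcome be regular, and let $\bar g$ and $\tilde F$ be the averages of $g$ and $\tilde f$ over all records. In $\bar g$, each of the $K$ terms of the path, including $-\Phi(x_1)$, has weight in $[1/3,1]$. The decoys are node-disjoint and have weight at most $1/m$. The argument for (\ref{eq:g}), applied separately to these two parts, gives
\begin{equation}\label{eq:gbar}
|\bar g|\le C_3(K+R^2/m),\qquad\|\nabla\bar g\|\le C_3(\sqrt K+R/m)\qquad\text{for }\|w\|\le2R .
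\end{equation}
We show that $\|\nabla\tilde F(w)\|\ge1/12$ in each of two cases.

\emph{Case $\|w\|\ge R$.} By (\ref{eq:gbar}),
\[
\|\nabla\tilde F(w)\|\ge R/6-C_4(\sqrt K+R/m).
\]
Fix $A=\max\{1,24C_4\}$. For $m\ge24C_4$, the right side is at least $R/12$.

\emph{Case $\|w\|<R$ and $x_K\le1/2$.} Here $\tilde F=\bar g+\|w\|^2/12$. Let $j$ be the first index with $x_j<1$, and differentiate along the node vector of $(j,a_j)$. Since $j=1$ or $\Psi(x_{j-1})=1$, the terms of the path contribute at most $-\Phi'(x_j)/3$. The quadratic term contributes $x_j/6$. The sum is at most $-1/6$, both for $x_j\in[-1,1)$ and for $x_j<-1$. At most $32R^2$ decoys are active. Each has weight at most $1/m$, and its node vectors have inner product at most $\eta$ with our direction, in absolute value. Together they contribute at most $C_5/m$, which is at most $1/12$ for $m\ge12C_5$.

Let $\cL=\{a:x_{K,a}(R\hat w)>1/2\}$ if $\|\hat w\|<1$, and $\cL=\emptyset$ otherwise. Then $|\cL|\le32R^2\le V/100$. If $a_K\notin\cL$, one of the two cases applies at $R\hat w$, and
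\[
\|\nabla F(\hat w)\|\ge\frac1{12C_2R}\ge\frac{c_0}{\sqrt T}.
\]
This proves (c) and completes the proof of Theorem~\ref{thm:main}.\qed

\section{Proof of Tightness}\label{app:tight}

\subsection{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

Each round is a Gaussian mechanism with sensitivity $2$. By composition, the protocol is $\rho$-zCDP with $\rho=2T/\sigma^2$, and hence $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP \cite{bs}. By (\ref{eq:sigma}),
\[
\sqrt\rho=\frac{\epsilon}{2\sqrt{\epsilon+\ln(1/\delta)}}\le\sqrt{\epsilon+\ln(1/\delta)}-\sqrt{\ln(1/\delta)},
\]
which gives $(\epsilon,\delta)$-DP. In each round, the server obtains an unbiased gradient with mean squared error $s^2=dm\sigma^2/n^2\le16T\cP_\delta^2$.

(a) For a convex $\beta'$-smooth function on the unit ball, $T$ such gradients give expected error $C(\beta'/T^2+s/\sqrt T)$ \cite{lan}. The Moreau envelope of Section~\ref{sec:alg} is convex, $1$-Lipschitz, $T$-smooth, and within $1/(2T)$ of the loss. So we may take $\beta'=\min\{\beta,T\}$.

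(b) For a $1$-smooth, $\lambda$-strongly convex function with initial error at most $2$, the multistage method of \cite{gl} reaches expected error $\alpha$ within $C(\lambda^{-1/2}\ln(2/\alpha)+s^2/(\lambda\alpha))$ steps. Under our assumptions, this is at most $T$.

(c) A gradient step of size $1$ decreases $\E F$ by at least $\frac12\E\|\nabla F\|^2-\frac12s^2$. A uniformly chosen iterate therefore has $\E\|\nabla F\|^2\le2/T+s^2$.\qed

\subsection{The Privacy Term}

We include a proof of the privacy term that applies to every protocol in our model.

\begin{proposition}\label{prop:priv}
Let $m\ge1$, $\epsilon\le1$, $d\ge648$ and $\delta\le1/(2592n^2)$. Every $(\epsilon,\delta)$-DP protocol, with any number of rounds, has expected error at least $c_0\min\{1,\cP\}$ on some data set of $1$-Lipschitz linear losses.
\end{proposition}

\begin{proof}
Set
\[
N'=\min\{N,\lfloor d/(648\epsilon^2)\rfloor\},\qquad n'=mN',\qquad b=\max\{1,\ 648\,\epsilon^2N'^2m/d\}.
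\]
Then $1\le b\le n'$. Draw $\theta\in[-1,1]^d$ with independent coordinates of density proportional to $(1-t^2)^{b-1}$. Give each client $N'$ losses $-\langle z,w\rangle/\sqrt d$, where the vectors $z\in\{\pm1\}^d$ are drawn independently, with independent coordinates and mean $\theta$. The other losses are zero.

Let $S_c$ be the sum of the vectors of client $c$, and let $S=\sum_cS_c$. The error is $(\|S\|-\langle S,\hat w\rangle)/(n\sqrt d)$. We have $\E\theta_1^2=1/(2b+1)$ and $\E\theta_1^4\le3/(2b+1)^2$, so H\"older's inequality gives $\E|\theta_1|\ge1/(3\sqrt b)$. Hence
\begin{equation}\label{eq:S}
\E\|S\|\ge n'\E\|\theta\|\ge n'\sqrt d/(3\sqrt b).
\end{equation}

Let $g_c=\E[S_c-N'\theta\mid\theta,\Pi_T]$ and $J_c=\E\|g_c\|^2$. Then $J_c$ is the sum of $\E X$ over the $N'$ vectors $z$ of client $c$, where $X=\langle z-\theta,g_c\rangle$ and $|X|\le4N'd$. Define $X'$ by the same formula, but evaluate $g_c$ on a run in which $z$ is resampled. Then $\E X'=0$ and $\E|X'|\le\sqrt{J_c}$. Applying privacy to the positive and negative parts gives
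\[
\E X\le\sinh(\epsilon)\,\E|X'|+8\delta N'd\le2\epsilon\sqrt{J_c}+8\delta N'd .
\]
Summing over the vectors and solving for $J_c$, we obtain
\[
J_c\le4\epsilon^2N'^2+16\delta N'^2d\le bd/(81m).
\]

Now fix $\theta$ and reveal the messages one at a time. The conditional means of the vectors $S_c-N'\theta$ are martingales that start at zero. By the product property, each message changes only the martingale of its sender. The martingales are therefore orthogonal, and $\E\|\sum_cg_c\|^2=\sum_cJ_c\le bd/81$.

Conjugacy of the Beta prior gives $\E[\theta\mid\text{records}]=S/(n'+2b)$. It follows that
\[
\frac{2b}{n'+2b}\,\E\langle S,\hat w\rangle=\E\langle S-n'\theta,\hat w\rangle=\E\Big\langle\sum_cg_c,\hat w\Big\rangle\le\frac{\sqrt{bd}}9 .
\]
As $b\le n'$, we get $\E\langle S,\hat w\rangle\le n'\sqrt d/(6\sqrt b)$. With (\ref{eq:S}), the expected error is at least
\[
\frac{N'}{6N\sqrt b}\ge c_0\min\{N'/N,\ \cP\}.
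\]
If $N'<N$, then $N'\ge d/(1296\epsilon^2)$, so $N'/N\ge\cP/1296$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tight}}

The upper bound follows from Proposition~\ref{prop:upper}(a), together with the fact that every output has error at most $2$.

For the lower bound, Proposition~\ref{prop:priv} gives $\mathrm{Err}^*\ge c_0\min\{1,\cP\}$. If $T\le n$, then (\ref{eq:cond}) holds, and Theorem~\ref{thm:main}(a) gives $\mathrm{Err}^*\ge c_0\cR(T)$. If $T>n$, then $\cR(T)\le1/n\le\min\{1,\cP\}$.\qed

\section{Proof of Corollary~\ref{cor:ext}}\label{app:ext}

\textbf{Generalized DP-SGD.} Treat every record as a client, and make the server's coins public. In round $t$, client $i$ sends
\[
\mathbf 1[i\in B_t]\,\phi_t(f_i)+\mathcal N(0,\sigma^2I/n).
\]
The sum of these messages has the law of the aggregator's answer. The protocol is $\rho$-zCDP with $\rho=2nT/\sigma^2$. Apply Theorem~\ref{thm:main} with $\delta=1/(100nT)$ and $\epsilon=\rho+2\sqrt{\rho\ln(1/\delta)}$.

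\textbf{Bounded communication.} Modify the protocol so that each client, independently with probability $1/(10m)$, sends uniformly random bits in all rounds. Given the public coins, the probability of a transcript is a product of one factor per client. Each factor lies between $2^{-TB}/(10m)$ and $1$. The modified protocol is therefore $(\epsilon,0)$-DP with $\epsilon=TB\ln2+\ln(10m)$. It agrees with the original protocol with probability at least $0.9$, and Theorem~\ref{thm:main} applies to it.

\textbf{Population risk.} Let $N=1$, use the losses of Appendix~\ref{app:cvx}, and choose the parities by independent fair coins. Given the path, the records are i.i.d. The bound $\Pr[a_K\in\cL]\le0.04$ from Appendix~\ref{app:path} holds for every assignment of parities.

Call a record \emph{clean} if it lists the links of the path at all its levels, and none of its other links touches the path. For every path, a new record fails to be clean with probability at most
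\[
p:=K(\tau+2M/V)\le1/(500K^2),
\]
given either parity. Put $h_0=h(1/(4K))$. If $a_K\notin\cL$, then all clean records of one parity have loss at least $h_0$ at $\hat w$. At $w^*$, clean records have loss $0$. Every other record has loss at most $h(1)\le16K^2h_0$ there, because $\dist(w^*,\cK)\le1$ and $h(t)/t^2$ is nonincreasing. The excess population risk is thus at least
\[
\frac{1-p}2\,h_0-16K^2p\,h_0\ \ge\ \frac{h_0}3\ \ge\ \frac{\cR(T)}{864}.
\]
This completes the proof.\qed

\end{document}
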